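# A short-step trust region bundle method for nonsmooth convex minimization, with a rate for every trial point

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a deterministic descent method for minimizing a finite convex function $f$ on $\mathbb R^N$ from values and subgradients, when a ball of radius $R$ containing a minimizer is known. Let $G$ bound the subgradients on the concentric ball of radius $2R$, and let $\ell=1+\ln N$. In one version of the method the $k$-th trial point, null steps included, has error $O(GR\min\{k^{-1/2},\sqrt{N\ell}/k\})$. The trial points converge to a minimizer along a path of length $O(R\sqrt{N\ell})$, and after $O(N^2\ell^2)$ evaluations the best error is $O(GRk^{-1/2}e^{-k/(24N)})$. A second version has this linear rate from the first evaluation, with $N\sqrt\ell$ in place of $\sqrt{N\ell}$. For $N\ge4$ we prove that no deterministic method admits a summable worst-case bound on the errors of its trial points, so the exponent in $1/k$ cannot be improved. Only evaluations of $f$ and its subgradients are counted; auxiliary computations are assumed exact.

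Key words: Nonsmooth Optimization, Convex Programming, Descent Method, Trust Region, Cutting Planes, Oracle Complexity.

## 1 - INTRODUCTION

We consider the minimization of a convex function $f:\mathbb R^N\to\mathbb R$, which need not be differentiable. Its set $X^*$ of minimizers is assumed to meet a known ball with center $x_c$ and radius $R$. An oracle returns $f(x)$ and an arbitrary subgradient $g_f(x)$ at any requested point. The number
$$G=\sup\{|g_f(x)|:\ |x-x_c|\le 2R\}$$
is finite by convexity. It enters our estimates, but the method does not use it.

Under these assumptions Kiwiel [K1, Theorem 4.7] proved that the descent iterates $x^k$ of his ellipsoid trust region bundle method satisfy $f(x^k)\to\min f$. That theorem gives no rate, does not assert convergence of the points, and does not cover the trial points $y^k$ at which the oracle is called. Related questions have been studied separately for other methods.

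For the best point found, the center of gravity method [L1], [N3] and the method of [V2] converge linearly. Obozov and Gasnikov [O1] reach accuracy $\varepsilon$ in
$$O\big(1+N\ln(1+G^2R^2/(N\varepsilon^2))\big)\tag{1.1}$$
calls, which is the minimax order for Lipschitz minimization over a ball [B2], [O1]. These bounds do not apply to individual trial points.

For the whole sequence of trial points, Nesterov and Shikhman [N2] obtained the rate $O(GR/\sqrt k)$. We know of no faster published rate in fixed dimension. Cai et al. [C1] bound the sum of all the errors by $O(NGR)$, and Gupta et al. [G1] reduce $N$ to $\sqrt N$ in the underlying cutting plane game. A bounded sum, however, gives no rate for the $k$-th term.

Path length is the subject of nested convex body chasing [F1], [A1]. Bubeck, Klartag, Lee, Li and Sellke [B3] keep a point inside a shrinking convex subset of the unit ball with total movement $O(\sqrt{N\log N})$, and the preprint [C2] removes the logarithm. Movement bounds are turned into sublinear oracle bounds in [M1]. A bound on movement does not by itself give a linear rate.

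Our method has all three kinds of guarantee in a single run (Theorem 4.7). Its descent iterates converge linearly in value, every trial point has error $O(1/k)$, and the trial points converge to a minimizer along a path of finite length. There are two versions. Version II attains (1.1) for every $\varepsilon$. Version I attains the linear rate after $O(N^2\log^2(2N))$ calls, and in exchange its other bounds are within a factor $O(\sqrt{\log 2N})$ of the best possible dependence on $N$. We also show that for $N\ge4$ no deterministic method can extend a linear rate, or even the rate $k^{-1-a}$ with $a>0$, to all its trial points uniformly over Lipschitz functions (Theorem 5.3).

From [K1] we keep the serious and null steps, and the idea of evaluating $f$ somewhere other than at the center of the localizing set. The algorithm is otherwise different, and we prove nothing about the original one. It uses exact centroids and Steiner points, so our results concern the number of oracle calls and not arithmetic work.

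Section 2 derives the method and Section 3 states it. Section 4 proves convergence, Section 5 gives the lower bounds, and Section 6 concludes.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $B(a,r)$ for a closed ball, and $\mathrm{Vol}$ for Lebesgue measure. A convex body is a compact convex set with nonempty interior. Superscripts index vectors and subscripts index their components. We put
$$\ell=1+\ln N,\qquad \kappa=-\ln(1-e^{-1})=0.458\ldots,$$
and note that $1\le\ell\le N$. The letter $C$ denotes absolute constants, which may change from line to line. Except in Theorem 4.7, the variables are shifted and scaled so that $x_c=0$ and $R=1$. We let $E=B(0,2)$.

## 2 - DERIVATION OF THE METHOD

A cutting plane method proposes a point $c$, which we call a *target*, and needs a cut through it. Evaluating $f(c)$ supplies the cut, but $f(c)$ may be large. Instead we take a short step from the best point $x$ towards $c$, and call the oracle at the resulting point $y$. Then $f(y)\le f(x)+G|y-x|$.

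Let $g=g_f(y)$. If $\langle g,c-y\rangle<0$, then $f(y)<f(x)$ and we continue from $y$. Otherwise
$$f(y)-f(z)\le\langle g,y-z\rangle\le\langle g,c-z\rangle\quad\text{for all }z,\tag{2.1}$$
so $g$ defines a valid cut through $c$, whether or not $c$ has been reached. The number of additional calls is thus governed by the length of the path of the targets.

We therefore need a rule that produces targets $c^1,c^2,\ldots$ and receives an arbitrary unit vector $p^j$ after announcing $c^j$. It should keep $\sum_j|c^{j+1}-c^j|$ small, and it should quickly reduce the nonincreasing quantity
$$\delta_j=\max_{|z|\le1}\ \min_{i\le j}\ \langle p^i,c^i-z\rangle .\tag{2.2}$$

For a convex body $P$, a point $a$ and $\rho>0$, let
$$Z(P,a,\rho)=\int_P\exp\Big(-\frac{N|z-a|^2}{2\rho^2}\Big)\,dz,$$
and let $m(P,a,\rho)$ be the centroid of $P$ with respect to this weight. We call $a$ the *anchor* and $\rho$ the *width*. A cut through the centroid reduces $Z$ by a constant factor and moves the centroid by $O(\rho/\sqrt N)$.

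Small widths thus give short paths. The anchor, however, has to follow the shrinking set $P$, and each change of anchor may undo part of the reduction of $Z$. We shall take the anchors from a slowly moving *guide*, and adapt the width to the guide's movement so that these losses can be charged to the cuts.

Put $\omega=\ell^{-1/2}$ and $r=N^{-3}$. The other parameters are as follows.

| | $j_0$ | $j_1$ | $\bar\rho$ | $L$ |
|---|---|---|---|---|
| Version I | $\lceil N\ell\rceil$ | $12j_0$ | $N^{-2}$ | $\sqrt{N\ell}$ |
| Version II | $N$ | $N$ | $8$ | $N\sqrt\ell$ |

In both versions let $\lambda(j)=\min\{\sqrt j,L\}$.

**The localizing sets.** Let $P_j=E$ for $j\le j_0+1$. The bundle of later cuts defines
$$P_{j+1}=\{z\in P_j:\ \langle p^j,z-c^j\rangle\le0\}\quad\text{for }j>j_0.$$

**The guide.** The Steiner point of a nonempty compact convex set $K$ is
$$s(K)=N\int h_K(\theta)\,\theta\,d\theta,$$
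where $h_K$ is the support function and $d\theta$ is the uniform probability measure on the unit sphere. Write $P_j^r=P_j+B(0,r)$.

If $j>1$ and $b^{j-1}\in P^r_j$, set $b^j=b^{j-1}$. Otherwise set $b^j=m(P_j^r,0,\omega)$ and call $j$ a *recentering index*. In either case $P_j\cap B(b^j,r)$ is nonempty, and the guide is
$$s^j=s\big(P_j\cap B(b^j,r)\big).$$
This is a variant of the algorithm in [B3, Section 5], which combines a Gaussian centroid of a thickened body with Steiner points.

**The target rule.** There are three phases. The first two serve to give good bounds for small $j$.

*Phase 1* ($j\le j_0$). Let $c^1=0$. For $j<j_0$, let $c^{j+1}$ be the projection of $c^j-p^j/\sqrt j$ on $B(0,1)$.

*Phase 2* ($j_0<j\le j_1$; empty in Version II). Let $c^j=m(P_j,0,\omega)$.

*Phase 3* ($j>j_1$). The indices are divided into blocks $i_t\le j<i_{t+1}$, $t=1,2,\ldots$, starting with $i_1=j_1+1$ and $\rho_1=\bar\rho$. In block $t$ we use
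$$a^t=s^{i_t},\qquad c^j=m(P_j,a^t,\rho_t).$$
The index $i_{t+1}$ is the first $j>i_t$ such that $|s^j-a^t|>\rho_t$ or $j=i_t+40N$. With $d_t=|a^{t+1}-a^t|$, the next width is
$$\rho_{t+1}=\begin{cases}\rho_t/2&\text{if }d_t\le\rho_t\quad\text{(a \textit{full} block)},\\ 2d_t&\text{if }d_t>\rho_t,\ 2d_t\le\bar\rho\quad\text{(an \textit{expanding} block)},\\ \bar\rho&\text{if }d_t>\rho_t,\ 2d_t>\bar\rho\quad\text{(a \textit{capped} block)}.\end{cases}\tag{2.3}$$

For $j>j_0$ the target $c^j$ is interior to $P_j$. Hence all the $P_j$ are convex bodies, the rule is well defined, and all targets lie in $E$.

## 3 - THE METHOD

Let $\gamma$ be the absolute constant of Lemma 4.4 below, which concerns the target rule alone. The largest trust region radii allowed are
$$\bar\Delta_k=2\gamma\lambda(k)/k .$$
This sequence is nonincreasing.

**Algorithm 3.1**

*Step 0 (Initialization).* Choose Version I or II. Set $x^1=y^1=c^1=0$ and compute $f(x^1)$. Set $k=j=1$ and $\nu=0$.

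*Step 1 (Trial point finding).* Set $\Delta_k=2^{-\nu}\bar\Delta_k$. Let $y^{k+1}$ be the point of $B(x^k,\Delta_k)$ nearest to $c^j$. Compute $f(y^{k+1})$ and $g^{k+1}=g_f(y^{k+1})$.

*Step 2 (Stopping criterion).* If $g^{k+1}=0$, stop.

*Step 3 (Descent test).* If $f(y^{k+1})<f(x^k)$, set $x^{k+1}=y^{k+1}$ (a serious step). Otherwise set $x^{k+1}=x^k$ (a null step).

*Step 4 (Target and radius updating).* If $\langle g^{k+1},c^j-y^{k+1}\rangle\ge0$, make a *cut*: set $p^j=g^{k+1}/|g^{k+1}|$, obtain $c^{j+1}$ from the target rule, and increase $j$ and $\nu$ by 1. Otherwise replace $\nu$ by $\max\{\nu-1,0\}$.

*Step 5.* Replace $k$ by $k+1$ and return to Step 1.

Each iteration makes one oracle call. Since $y^{k+1}$ lies on the segment $[x^k,c^j]$, all points stay in $E$. Also $f(x^k)=\min_{i\le k}f(y^i)$.

If the algorithm stops, then $y^{k+1}\in X^*$. In that case we put $x^i=y^i=y^{k+1}$ for all $i>k$.

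Only comparisons of values and directions of subgradients are used. The iterates are therefore unchanged when $f$ and $g_f$ are multiplied by a positive number. No final accuracy has to be chosen in advance.

## 4 - CONVERGENCE

We use four known results.

- **Grünbaum's inequality** [L2, Lemma 5.12]. A closed half-space containing the mean of a log-concave probability density has probability at least $1/e$.
- **Prékopa's theorem** [P1]. Marginals of log-concave functions are log-concave.
- **The Steiner point bound** [B3, Section 2]. One has $s(K)\in K$. If $K_1\supset K_2\supset\cdots$ are nonempty compact convex subsets of a ball of radius $r$, then $\sum_i|s(K_{i+1})-s(K_i)|\le Nr$. Indeed, the terms are bounded by $N\int(h_{K_i}-h_{K_{i+1}})\,d\theta$, and these telescope.
- **Vaaler's theorem** [V1]. Every section of a cube $[-\delta,\delta]^n$ by an $N$-dimensional linear subspace has $N$-dimensional volume at least $(2\delta)^N$.

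We begin with the weighted centroids. Parts (i) and (ii) of the next lemma are standard; compare [B3, Theorem 5.1].

**Lemma 4.1.** Let $P$ be a convex body and $m=m(P,a,\rho)$.

(i) If $H$ is a closed half-space with $m$ on its boundary, then
$$e^{-1}\le Z(P\cap H,a,\rho)/Z(P,a,\rho)\le e^{-\kappa}.$$

(ii) For every convex body $P'\subset P$,
$$|m(P',a,\rho)-m|^2\le\frac{2\rho^2}{N}\ln\frac{Z(P,a,\rho)}{Z(P',a,\rho)} .$$
In particular, the cut in (i) moves the centroid by at most $\rho\sqrt{2/N}$.

(iii) If $a\in P$, then $\rho^{-N}Z(P,a,\rho)$ is nonincreasing in $\rho$, and $|m-a|\le\rho$.

(iv) If $\mathrm{dist}(a,P)\le\rho\le\rho'$ and $|a'-a|\le\rho'$, then
$$Z(P,a',\rho')\le(2e^3\rho'/\rho)^N Z(P,a,\rho).$$

**Proof.** For (i), apply Grünbaum's inequality to both sides of the hyperplane.

For (ii), put $\sigma^2=\rho^2/N$ and let $\mathbb E$ denote the mean over $P$ with the normalized weight. Completing the square gives
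$$\mathbb E\,e^{\langle\theta,z-a\rangle}=e^{\sigma^2|\theta|^2/2}\,Z(P,a+\sigma^2\theta,\rho)/Z(P,a,\rho).$$
By Prékopa's theorem $\ln Z(P,\cdot,\rho)$ is concave, and its gradient at $a$ is $(m-a)/\sigma^2$. Hence $\ln\mathbb E\,e^{\langle\theta,z-m\rangle}\le\sigma^2|\theta|^2/2$. Let $D$ be the logarithm in (ii) and $m'=m(P',a,\rho)$. Restricting the integral to $P'$ and using Jensen's inequality, we get
$$\langle\theta,m'-m\rangle-D\le\sigma^2|\theta|^2/2.$$
Now take $\theta=(m'-m)/\sigma^2$.

For (iii), note that $\rho^{-N}Z(P,a,\rho)$ is the integral of $e^{-N|w|^2/2}$ over $(P-a)/\rho$, a set that shrinks as $\rho$ grows. Its logarithmic derivative $-N/\rho+N\,\mathbb E|z-a|^2/\rho^3$ is therefore nonpositive. This gives $|m-a|\le\rho$.

For (iv), the inequality $|z-x'|^2\ge\frac12|z-x|^2-|x-x'|^2$ yields
$$Z(P,x',t)\le e^{N|x-x'|^2/(2t^2)}Z(P,x,\sqrt2\,t)$$
for all $x,x'$ and $t>0$. Choose $s\in P$ with $|s-a|\le\rho$, so that $|s-a'|\le2\rho'$. Using this inequality, then (iii), then the inequality again, we obtain
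$$Z(P,a',\rho')\le e^{2N}Z(P,s,\sqrt2\rho')\le e^{2N}\Big(\frac{2\rho'}\rho\Big)^NZ\Big(P,s,\frac{\rho}{\sqrt2}\Big)\le e^{3N}\Big(\frac{2\rho'}\rho\Big)^NZ(P,a,\rho).\qquad\square$$

In Lemmas 4.2 to 4.5 the unit vectors $p^j$ are arbitrary. We first show that the guide makes few large moves, and that its other moves have very small total length.

**Lemma 4.2.** For any indices $i_1<\dots<i_{q+1}$, the distances $d_t=|s^{i_{t+1}}-s^{i_t}|$ satisfy
$$\sum_{t=1}^q d_t\le C\sqrt{\min\{q,N\ell\}},\qquad \sum_{t=1}^q\min\{d_t,N^{-2}\}\le 37\ell/N .\tag{4.1}$$

**Proof.** We may assume $q\ge1$. The numbers $u_j=\ln Z(P_j^r,0,\omega)$ are nonincreasing. Each $P_j^r$ lies in $B(0,3)$ and contains a ball of radius $r$, so
$$u_1-u_j\le N\ln(3/r)+9N\ell/2\le8N\ell .$$
If $j<j'$ are consecutive recentering indices, then $b^j\notin P_{j'}^r$. Thus $P^r_{j'}$ lies in a half-space with $b^j$ on its boundary, and Lemma 4.1(i) gives $u_j-u_{j'}\ge\kappa$. The number $M$ of recentering indices after the first is therefore at most $18N\ell$.

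Apply Lemma 4.1(ii) to the sets whose centroids are $b^{i_t}$ and $b^{i_{t+1}}$. The logarithms telescope, and so
$$\sum_t|b^{i_{t+1}}-b^{i_t}|^2\le(2\omega^2/N)\,8N\ell=16 .$$

Call $t$ *long* if $(i_t,i_{t+1}]$ contains a recentering index. There are at most $\min\{q,M\}$ long indices. Since $|s^j-b^j|\le r$, the Cauchy-Schwarz inequality bounds the sum of their $d_t$ by $4\sqrt{\min\{q,M\}}+2rM$, and $2rM\le36$.

Between recenterings the sets $P_j\cap B(b^j,r)$ are nested in a fixed ball of radius $r$. By the Steiner point bound, the remaining $d_t$ sum to at most $(M+1)Nr\le19\ell/N$. This proves the first inequality. For the second, note that the long indices contribute at most $MN^{-2}\le18\ell/N$. $\square$

The next lemma shows that the changes of anchor and width do not destroy the linear rate. Put $V_j=\mathrm{Vol}(P_j)^{1/N}$.

**Lemma 4.3.** For $j\ge j_1$,
$$V_{j+1}\le CN^{-1/2}\exp\Big(-\frac{j-j_1}{5N}+\Theta\Big),$$
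where $\Theta=CN\ell^2$ in Version I and $\Theta=0$ in Version II. In Version II one also has $q\le(i_{q+1}-i_1)/(20N)$ for all $q$.

**Proof.** Among the first $q$ blocks, let $F$ be full, $X$ expanding and $Y$ capped. Put $J=i_{q+1}-i_1$. A full block has $40N$ indices, so $F\le J/(40N)$.

A full block halves the width, an expanding block at least doubles it, and a capped block does not decrease it. Since $\rho_{q+1}\le\bar\rho=\rho_1$, it follows that $X\le F$. Hence
$$F+X\le J/(20N).\tag{4.2}$$
In Version II we have $Y=0$, because $d_t\le4$. This proves the last assertion. In Version I each capped block has $d_t>N^{-2}/2$, so (4.1) gives $Y\le74N\ell$.

Consider the potential
$$U_t=\ln\big[\rho_t^{-N}Z(P_{i_t},a^t,\rho_t)\big].$$
Let $n_t=i_{t+1}-i_t$, and let $i=i_{t+1}-1$ be the last index of block $t$. By Lemma 4.1(i),
$$Z(P_i,a^t,\rho_t)\le e^{-\kappa(n_t-1)}Z(P_{i_t},a^t,\rho_t).$$
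Moreover, $s^i\in P_i$ and $|s^i-a^t|\le\rho_t$.

Put $\rho'=\rho_t$ if the block is full, and $\rho'=2d_t$ otherwise. Then $\rho'\ge\max\{\rho_t,\rho_{t+1},d_t\}$. Monotonicity of $Z$ in the set and in the width, together with Lemma 4.1(iv), gives
$$Z(P_{i_{t+1}},a^{t+1},\rho_{t+1})\le Z(P_i,a^{t+1},\rho')\le(2e^3\rho'/\rho_t)^NZ(P_i,a^t,\rho_t).$$
Therefore
$$U_{t+1}\le U_t-\kappa n_t+\kappa+N(3+\ln2)+N\ln(\rho'/\rho_{t+1}).$$
The ratio $\rho'/\rho_{t+1}$ is 2 for a full block, 1 for an expanding block, and at most $8/\bar\rho$ for a capped block. Since $\kappa+3+2\ln2<5$, summation and (4.2) yield
$$U_{q+1}\le U_1-\kappa J+J/4+NY\big(5+\ln(8/\bar\rho)\big)\le U_1-J/5+N\Theta .$$

Integration over all of $\mathbb R^N$ shows that $U_1\le\frac N2\ln(2\pi/N)$. On the other hand, $a^{q+1}\in P_{i_{q+1}}\subset E$ and $\rho_{q+1}\le8$. Thus Lemma 4.1(iii) gives
$$e^{U_{q+1}}\ge8^{-N}Z(P_{i_{q+1}},a^{q+1},8)\ge8^{-N}e^{-N/8}\,\mathrm{Vol}(P_{i_{q+1}}).$$
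Finally, choose $q\ge0$ so that $j+1$ lies in block $q+1$. Then $P_{j+1}\subset P_{i_{q+1}}$ and $J\ge j-j_1-40N$, and the estimate follows. $\square$

**Lemma 4.4.** There is an absolute constant $\gamma$ such that, in both versions,
$$\sum_{i<j}|c^{i+1}-c^i|\le\gamma\lambda(j)\quad\text{for all }j.$$

**Proof.** Phase 1 contributes at most $2\sqrt{\min\{j,j_0\}}\le C\lambda(j)$. Each passage to a new phase contributes at most 4. Phase 2 occurs only in Version I and only when $\lambda(j)=L$. By Lemma 4.1(ii) it contributes at most $11j_0\,\omega\sqrt{2/N}\le CL$.

Suppose now that $j$ lies in block $q+1$ of Phase 3. By Lemma 4.1(iii), the first target of block $t$ is within $\rho_t$ of $a^t$. By Lemma 4.1(ii), the path of the targets within that block has length at most $40\sqrt{2N}\rho_t$. The step into the next block thus has length at most
$$40\sqrt{2N}\rho_t+\rho_t+d_t+\rho_{t+1}.$$
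From (2.3) we have $\rho_{t+1}\le\rho_t/2+2\min\{d_t,\bar\rho\}$, whence
$$\sum_{t\le q+1}\rho_t\le2\bar\rho+4\sum_{t\le q}\min\{d_t,\bar\rho\}.$$
The contribution of Phase 3 is therefore at most
$$\sum_{t\le q}d_t+C\sqrt N\Big(\bar\rho+\sum_{t\le q}\min\{d_t,\bar\rho\}\Big).\tag{4.3}$$

In Version I, (4.1) bounds (4.3) by $C\sqrt{N\ell}+C\ell/\sqrt N\le CL$, and $L=\lambda(j)$. In Version II we have $j>N$ and, by Lemma 4.3, $q\le j/(20N)$. Hence (4.1) bounds (4.3) by
$$C\sqrt N\big(1+\sqrt{\min\{j/N,N\ell\}}\big)\le C\lambda(j).\qquad\square$$

We now pass from volumes to the quantities (2.2).

**Lemma 4.5.** In both versions $\delta_j\le C\lambda(j)/j$ and $\sum_{i\le j}\delta_i\le CL$ for all $j$. Moreover,
$$\delta_j\le Cj^{-1/2}e^{-j/(6N)}\tag{4.4}$$
for all $j$ in Version II, and for all $j\ge j_2$ in Version I, where $j_2\le CN^2\ell^2$.

**Proof.** Let $|z|\le1$ and $j\le j_0$. The usual estimate for a projected subgradient step is
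$$\langle p^i,c^i-z\rangle\le\tfrac{\sqrt i}2\big(|c^i-z|^2-|c^{i+1}-z|^2\big)+\tfrac1{2\sqrt i},$$
where for $i=j_0$ we read $c^{i+1}$ as the point Phase 1 would have produced. All distances here are at most 2, so the sum over $i\le j$ is at most $3\sqrt j$. As $\delta_j$ is nonincreasing,
$$\delta_j\le3/\sqrt{\min\{j,j_0\}}\quad\text{for all }j.\tag{4.5}$$

Next we claim that
$$\delta_j\le\tfrac32\sqrt{1+j/N}\;V_{j+1}\quad\text{for }j\ge N.\tag{4.6}$$
This is a known use of Vaaler's theorem; compare [B1]. We may suppose that $\delta=\delta_j/3$ is positive. By (4.5), $\delta\le N^{-1/2}$. Let $A$ be the $(j+N)\times N$ matrix whose rows are $p^1,\dots,p^j$ and the coordinate vectors, and put
$$W=\{w:\ Aw\in[-\delta,\delta]^{j+N}\}\subset B(0,1).$$
If $z$ attains the maximum in (2.2), then $z+W\subset P_{j+1}$. Vaaler's theorem gives $\det(A^TA)^{1/2}\,\mathrm{Vol}(W)\ge(2\delta)^N$. The matrix $A^TA$ has trace $j+N$, so its determinant is at most $(1+j/N)^N$. This proves (4.6).

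Combining (4.6) with Lemma 4.3, we get for $j\ge j_1$
$$\delta_j\le Cj^{-1/2}(1+j/N)\exp\Big(-\frac j{5N}+\frac{j_1}{5N}+\Theta\Big).$$
In Version II this implies (4.4) for $j\ge N$, and (4.5) covers $j<N$. In Version I it implies (4.4) for
$$j\ge j_2:=12j_1+60N\Theta,$$
since then $j_1/(5N)+\Theta\le j/(60N)$.

The right side of (4.4) is at most $C\min\{\sqrt j,\sqrt N\}/j$, and its sum over all $j$ is at most $C\sqrt N$. It remains to treat $j<j_2$ in Version I.

For $j\le j_1$, (4.5) gives $\delta_j\le C/\sqrt j\le C\lambda(j)/j$. These terms sum to at most $CL$.

For $j_1\le j<j_2$ we use Phase 2. Its $11j_0$ cuts multiply $Z(\cdot,0,\omega)$ by at most $e^{-11\kappa N\ell}\le e^{-5N\ell}$. On $E$ the weight lies between $e^{-2N\ell}$ and 1, and $\mathrm{Vol}(E)^{1/N}\le4$. Hence $V_{j_1+1}\le4e^{-3\ell}\le N^{-3}$. By (4.6) and the bound $\ell^2\le CN^{3/2}$,
$$\delta_j\le\delta_{j_1}\le C\sqrt\ell\,N^{-3}\le CL/j_2 .$$
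Each of these terms is at most $C\lambda(j)/j$, and their sum is at most $CL$. $\square$

We return to Algorithm 3.1 and show that the short steps cost only a constant factor in the number of calls.

**Lemma 4.6.** If Algorithm 3.1 completes $k$ iterations without stopping, then at least $k/4$ of them make cuts, and
$$\sum_{i\le k+1}\Delta_i\le8\gamma L,\qquad f(x^{k+1})-\min f\le G\,\delta_{\lceil k/4\rceil}.\tag{4.7}$$

**Proof.** Let $j(i)\le i$ be the index of the target at iteration $i$. Since $x^{i+1}\in[x^i,c^{j(i)}]$,
$$|x^{i+1}-x^i|=|x^i-c^{j(i)}|-|x^{i+1}-c^{j(i)}|.$$
Sum these equalities and use $x^1=c^1$, the triangle inequality and Lemma 4.4. This gives
$$\sum_{i\le k}|x^{i+1}-x^i|\le\sum_{j<j(k)}|c^{j+1}-c^j|\le\gamma\lambda(k).\tag{4.8}$$

Suppose that iteration $i$ makes no cut. Then $y^{i+1}\ne c^{j(i)}$, so $|y^{i+1}-x^i|=\Delta_i$, and $x^i-y^{i+1}$ is a negative multiple of $c^{j(i)}-y^{i+1}$. Hence $\langle g^{i+1},x^i-y^{i+1}\rangle>0$ and $f(x^i)>f(y^{i+1})$. The step is therefore serious and has length $\Delta_i$.

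Let $J$ be the number of cuts in the first $k$ iterations. An iteration that begins with $\nu>0$ and makes no cut decreases $\nu$, so there are at most $J$ of these. An iteration that begins with $\nu=0$ and makes no cut moves $x^i$ by $\bar\Delta_i\ge\bar\Delta_k$. By (4.8) there are at most $\gamma\lambda(k)/\bar\Delta_k=k/2$ of these. Thus $k\le2J+k/2$, that is, $J\ge k/4$.

After a cut we have $\Delta_{i+1}\le\Delta_i/2$. Otherwise $\Delta_{i+1}\le2\Delta_i=2|x^{i+1}-x^i|$. By (4.8), the sum $S$ in (4.7) satisfies $S\le\Delta_1+S/2+2\gamma L$. Since $\Delta_1=2\gamma$ and $L\ge1$, we get $S\le8\gamma L$.

Finally, take $x^*\in X^*\cap B(0,1)$. By (2.2), some $j\le\lceil k/4\rceil\le J$ satisfies $\langle p^j,c^j-x^*\rangle\le\delta_{\lceil k/4\rceil}$. Let $y$ be the trial point that produced $p^j$. By (2.1),
$$0\le f(y)-\min f\le|g_f(y)|\,\delta_{\lceil k/4\rceil},$$
and $f(x^{k+1})\le f(y)$. $\square$

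We can now state the main result, in the original scale of the variables.

**Theorem 4.7.** Let $f:\mathbb R^N\to\mathbb R$ be convex, with a minimizer in $B(x_c,R)$, and let $G$ bound $|g_f|$ on $B(x_c,2R)$. Put $L=\sqrt{N\ell}$ for Version I of Algorithm 3.1 and $L=N\sqrt\ell$ for Version II. There is an absolute constant $C$ such that the following hold.

(i) The sequences $\{x^k\}$ and $\{y^k\}$ converge to the same point of $X^*$, and
$$\sum_{k\ge1}|y^{k+1}-y^k|\le CRL.$$

(ii) Every trial point satisfies
$$f(y^k)-\min f\le CGR\,\min\Big\{\frac1{\sqrt k},\ \frac Lk\Big\}.$$

(iii) $\displaystyle\sum_{k\ge1}\big(f(y^k)-\min f\big)\le CGRL$.

(iv) For all $k\ge1$ in Version II, and for all $k\ge CN^2\ell^2$ in Version I,
$$f(x^k)-\min f\le\frac{CGR}{\sqrt k}\,e^{-k/(24N)}.$$

**Proof.** Scaling to $R=1$ replaces $G$ by $GR$, so we may assume $R=1$. After a stop all errors and steps vanish, and only the earlier indices need attention. We have $f(x^1)-\min f\le G$. For $k\ge2$, (4.7) gives
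$$f(x^k)-\min f\le G\,\delta_{\lceil(k-1)/4\rceil}.$$
Lemma 4.5 now yields (iv), and also
$$f(x^k)-\min f\le CG\lambda(k)/k,\qquad\sum_k\big(f(x^k)-\min f\big)\le CGL .$$
By the subgradient inequality, $f(y^{k+1})\le f(x^k)+G\Delta_k$. Thus (ii) follows from $\Delta_k\le2\gamma\lambda(k)/k$, and (iii) follows from (4.7).

Since $|y^{k+1}-x^{k+1}|\le\Delta_k$, we have $|y^{k+2}-y^{k+1}|\le\Delta_{k+1}+\Delta_k$. By (4.7) the trial points form a path of length at most $16\gamma L$. They therefore converge, and $x^k-y^k\to0$. The limit is optimal by (ii) and the continuity of $f$. $\square$

In Version II, the bound (iv) is at most $\varepsilon$ as soon as
$$k\ge12N\ln\big(1+C^2G^2R^2/(N\varepsilon^2)\big),$$
because $(1+v)\ln(1+v)\ge v$ for $v\ge0$. Properties (i)–(iii) are thus obtained with no loss in the order (1.1).

## 5 - LOWER BOUNDS

Let $\mathcal F_N$ be the class of convex 1-Lipschitz functions on $\mathbb R^N$ that have a minimizer in $B(0,1)$. In this section the oracle returns the subgradient of least norm. A *deterministic method* chooses each $y^k\in\mathbb R^N$ as an arbitrary function of the earlier answers. A method that stops is regarded as repeating its output.

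We shall repeatedly use the following observation. If two functions agree near the first $k$ trial points of the run on one of them, then the two runs have the same first $k+1$ trial points.

Fix $N\ge4$, a deterministic method, and numbers $\varepsilon_k$ such that
$$f(y^k)-\min f\le\varepsilon_k\quad\text{for all }f\in\mathcal F_N\text{ and all }k.\tag{5.1}$$
Write $z=(u,v,w)\in\mathbb R^3\times\mathbb R\times\mathbb R^{N-4}$, and $y^k=(u^k,v^k,w^k)$. Let $K$ be the ball of radius $1/2$ about the origin of $\mathbb R^3$. Denote by $\bar u$ the projection of $u$ on $K$, and put $\bar z=(\bar u,v,0)$.

Call $f$ *admissible* if
$$f(z)=\tfrac12\,\mathrm{dist}(u,K)+\psi(u,v),$$
where $\psi$ is convex and $\frac14$-Lipschitz, and does not increase when $v$ is projected on $[-\frac12,\frac12]$. For such a function
$$f(z)\ge f(\bar z)+\tfrac14\,\mathrm{dist}(u,K).\tag{5.2}$$
In particular $f$ has a minimizer in $K\times[-\frac12,\frac12]\times\{0\}$, so $f\in\mathcal F_N$.

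The first lemma says that (5.1) forces any method to explore in short steps.

**Lemma 5.1.** In the run on an admissible $f$, let $Q_k=\mathrm{conv}\{\bar u^1,\dots,\bar u^k\}$. Then $\mathrm{dist}(\bar u^{k+1},Q_k)\le4\varepsilon_{k+1}$.

**Proof.** Let $\mu=\min_{i\le k}f(\bar y^i)$ and $\eta>0$. Put
$$\chi(z)=\mu-\eta+\tfrac14\,\mathrm{dist}(u,Q_k),\qquad\tilde f=\max\{f,\chi\}.$$
For $i\le k$ we have $\mathrm{dist}(u^i,Q_k)=\mathrm{dist}(u^i,K)$, so (5.2) gives $\chi(y^i)<f(y^i)$. Hence $y^{k+1}$ is also the $(k+1)$-st trial point for $\tilde f$.

Projection on $K$ is nonexpansive and fixes $Q_k$. Thus $\tilde f$ does not increase when $u$ is projected on $K$ and $v$ on $[-\frac12,\frac12]$, and so $\tilde f\in\mathcal F_N$. Evaluating $\tilde f$ at the best of the points $\bar y^i$ shows that $\min\tilde f\le\mu$. By (5.1),
$$\varepsilon_{k+1}\ge\chi(y^{k+1})-\mu\ge\tfrac14\,\mathrm{dist}(\bar u^{k+1},Q_k)-\eta .$$
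Let $\eta\to0$. $\square$

The second lemma is a resisting oracle argument in the manner of [N1]. It keeps the method occupied with the variable $v$ for as long as we wish.

**Lemma 5.2.** For each $n\ge0$ there is a convex $\frac14$-Lipschitz function $\varphi$ on $\mathbb R$, with a unique minimizer $v^*\in(-\frac12,\frac12)$, such that the run on the admissible function $\frac12\mathrm{dist}(u,K)+\varphi(v)$ has $v^i\ne v^*$ for all $i\le n$.

**Proof.** For $n=0$ take $\varphi(v)=|v|/4$. Suppose that $\varphi$ works for $n$. If $v^{n+1}\ne v^*$, it works for $n+1$ as well. Otherwise choose, in this order:

- $\eta>0$ with $\varphi(v^i)>\varphi(v^*)+2\eta$ for all $i\le n$;
- $v'\in(-\frac12,\frac12)$ with $v'\ne v^*$ and $\varphi(v')<\varphi(v^*)+\eta$;
- $\alpha\in(0,\frac14]$ with $\alpha|v^i-v'|\le\eta$ for all $i\le n$.

The function $\max\{\varphi(v),\ \varphi(v^*)+\eta+\alpha|v-v'|\}$ has the unique minimizer $v'$, and it agrees with $\varphi$ near $v^1,\dots,v^n$. The first $n+1$ trial points are therefore unchanged, and none of them has $v^i=v'$. $\square$

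**Theorem 5.3.** If $N\ge4$ and a deterministic method satisfies (5.1), then $\sum_k\varepsilon_k=\infty$.

**Proof.** Suppose that the sum is finite, and put $T_k=4\sum_{i>k}\varepsilon_i$. Choose $k\ge1$ with $T_k<1/16$ and set $h=1/(8k)$. Then choose $n\ge k$ with $T_n<h/4$. Take $\varphi$ from Lemma 5.2 for this $n$, and consider the corresponding run.

For a unit vector $e\in\mathbb R^3$ define the cap
$$K(e)=\{u\in K:\ \langle e,u\rangle>\tfrac12-h\}.$$
Its points satisfy $|u-e/2|^2<h$. Take a maximal set of unit vectors with mutual distances at least $4\sqrt h$. Their caps are disjoint. By maximality, the balls of radius $4\sqrt h$ about these vectors cover the unit sphere, and each covers an area of $16\pi h$. So there are at least $1/(4h)=2k$ vectors. At least $k$ of their caps contain none of $\bar u^1,\dots,\bar u^k$, and we keep only these.

For each vector kept, define the penetration
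$$\pi_i(e)=\max\Big\{0,\ \max_{u\in Q_i}\langle e,u\rangle-\tfrac12+h\Big\}.$$
Then $\pi_k(e)=0$. Because the caps are disjoint, at most one penetration grows from $i$ to $i+1$. By Lemma 5.1 it grows by at most $4\varepsilon_{i+1}$. Hence $\sum_e\pi_n(e)\le T_k<1/16$, and some $e$ has $\pi_n(e)<1/(16k)=h/2$. For this $e$,
$$\langle e,\bar u^i\rangle\le\tfrac12-\tfrac h2\quad\text{for all }i\le n.\tag{5.3}$$

Now let
$$\tilde f(z)=\tfrac12\,\mathrm{dist}(u,K)+\max\big\{\varphi(v),\ \varphi(v^*)+\alpha\big(\tfrac12-\langle e,u\rangle\big)\big\}.$$
Since $\varphi(v^i)>\varphi(v^*)$ for $i\le n$, we can take $\alpha\in(0,\frac14]$ so small that $\tilde f$ agrees with the original function near $y^1,\dots,y^n$. The function $\tilde f$ is admissible, and $\tilde f(e/2,v^*,0)=\varphi(v^*)$.

The run on $\tilde f$ also satisfies (5.3). Applying Lemma 5.1 to this run, we get
$$\langle e,\bar u^i\rangle\le\tfrac12-\tfrac h2+T_n\le\tfrac12-\tfrac h4\quad\text{for all }i.$$
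By (5.2),
$$\tilde f(y^i)\ge\tilde f(\bar y^i)\ge\varphi(v^*)+\alpha h/4\ge\min\tilde f+\alpha h/4 .$$
Thus $\varepsilon_i\ge\alpha h/4$ for all $i$, which contradicts summability. $\square$

By Theorem 4.7(iii), the errors of Algorithm 3.1 have a sum bounded uniformly over $\mathcal F_N$. Theorem 5.3 shows that they nevertheless have no common summable majorant when $N\ge4$. It excludes every bound $A_Nk^{-1-a}$ with $a>0$, however large $A_N$ may be. It does not exclude logarithmic improvements of $1/k$.

The dependence on $N$ is limited by classical constructions, adapted here from [N1] and [F1].

**Proposition 5.4.** Consider any deterministic method in dimension $N\ge1$.

(i) Some $f\in\mathcal F_N$ has $f(y^k)-\min f\ge1/(2\sqrt N)$ for all $k\le N$.

(ii) If $\inf_kf(y^k)=\min f$ for every $f\in\mathcal F_N$, then for some $f\in\mathcal F_N$ the path of the trial points has length at least $\sqrt N/2$.

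**Proof.** For (i), let $\eta=1/(2N^{3/2})$ and $f_0=-N^{-1/2}$. For $k=1,\dots,N$, let $y^k$ be the $k$-th trial point for $f_{k-1}$. Choose a coordinate $l_k$, not used before, with the largest $|y^k_{l_k}|$, and a sign $\sigma_k$ with $\sigma_ky^k_{l_k}\ge0$. Put
$$f_k(z)=\max\{f_{k-1}(z),\ \sigma_kz_{l_k}-k\eta\}.$$
At $y^k$ all later pieces are strictly below the $k$-th, so $y^1,\dots,y^N$ are the first trial points for $f_N$. They satisfy $f_N(y^k)\ge-N\eta$, while $\min f_N=-N^{-1/2}$ is attained on the unit sphere.

For (ii), start with $f_0=0$ and $k_0=1$. Suppose that the run on $f_{i-1}$ has $f_{i-1}(y^k)>0$ for $k<k_{i-1}$. Choose a sign $\sigma_i$ with $\sigma_iy_i^{k_{i-1}}\le0$, and put
$$f_i(z)=\max\{f_{i-1}(z),\ \alpha_i|z_i-\sigma_iN^{-1/2}|\},$$
where $\alpha_i\in(0,1]$ is so small that $f_i=f_{i-1}$ near $y^k$ for all $k<k_{i-1}$. Then $f_i\in\mathcal F_N$ and $\min f_i=0$. Hence the run on $f_i$ has a first index $k_i\ge k_{i-1}$ with $f_i(y^{k_i})\le\alpha_i/(2\sqrt N)$, and all its earlier values are positive. Between $k_{i-1}$ and $k_i$ the $i$-th coordinate changes by at least $1/(2\sqrt N)$. The run on $f_N$ contains all $N$ of these stretches. $\square$

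In particular, a bound $A_N/k$ valid for all trial points must have $A_N\ge\sqrt N/2$, and no bound on the sum of the errors can be less than $\sqrt N/2$. Thus the value of $L$ for Version I is optimal in each of parts (i)–(iii) of Theorem 4.7, up to a factor $O(\sqrt\ell)$.

## 6 - CONCLUSIONS

Under the assumptions of [K1], a descent method can attain the order (1.1) of oracle calls while its trial points converge along a finite path, each with error $O(1/k)$. For deterministic methods in dimension at least four, the exponent in this last rate is the best possible.

We have not obtained $L=O(\sqrt N)$ together with the linear rate from the first call. Version I loses a factor $\sqrt\ell$ and has an initial delay, whereas Version II loses a factor $\sqrt{N\ell}$. We have also not analyzed approximate centroids and Steiner points, which a practical implementation would require.
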